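# No Oblivious Additive Perturbation Makes the Iterates of the Fixed-Parameter Gradient Method Converge to the Global Minimum of Every Smooth Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method is considered with an additive perturbation whose law does not depend on the cost function. The perturbation is otherwise arbitrary: it may be deterministic, unbounded or correlated in time. For every fixed parameter, every Lipschitz constant of the gradient and every dimension, we construct a finite family of smooth double-well functions which no such perturbation can minimize: at each iteration, for at least one member, the iterate is no better than the non-global local minimum. With more wells, the proportion of members on which the method succeeds can be made arbitrarily small. For variable parameters not exceeding the inverse of the Lipschitz constant, we obtain a necessary and sufficient condition. A perturbation giving convergence in probability for all dissipative cost functions with that constant exists exactly when there are stretches of arbitrarily small steps of arbitrarily large total length. The results concern the iterates, not the best value recorded along them.

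**Key words.** Global optimization, random perturbations, simulated annealing, cross-ratio, Schwarzian derivative.

## 1. Introduction

The subject of this article is the search for the global minimum of a smooth cost function $J$ on $E=\mathbb R^N$ by the perturbed gradient method with parameters $\mu_n>0$:

- choose an initial point $x_0$ and perturbations $p_0,p_1,\dots$ in $E$, possibly at random;
- compute
$$\forall n\ge0:\quad x_{n+1}=x_n-\mu_n\nabla J(x_n)+p_n. \tag{1}$$

The perturbation is called *oblivious* if the joint law of $x_0,p_0,p_1,\dots$ does not depend on $J$. When $\mu_n$ tends to zero suitably, independent Gaussian perturbations lead the iterates to the global minima [2], [8]. Pogu and Souza de Cursi [14] proposed to keep a fixed parameter $\mu_n=\mu$ and to rely on the perturbation alone. Their convergence statement, however, concerns the record $\min_{i\le n}J(x_i)$, and their numerical algorithm chooses among trial points by comparing values of $J$. This leaves a basic question: is there *any* oblivious perturbation which leads the iterates themselves to the global minimum when the parameter is fixed?

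Earlier work known to us treats particular kinds of noise. A fixed parameter biases the invariant law under Gaussian noise [16]. For small Markovian noise, the selected minimum is determined by a quasi-potential which need not be $J$ (see [5], and [1] for stochastic gradients). An exponential advantage of decreasing parameters over small fixed ones has recently been established for Gaussian noise and a class of block-separable functions [13]. Correlated perturbations can behave very differently from independent ones [9], [12]. None of these results excludes a well-designed law or correlation which would remove the bias.

We prove that there is none. Let a Lipschitz constant $L$ for the gradient, a dimension $N$ and a fixed $\mu$ be given.

- There is a *finite* family of smooth functions, each with two local minimizers, such that every sequence of perturbations fails, at every iteration, on some member. If $\mu L\le1/2$, the error is at least a constant times $\mu^3L^4$ (Theorem 4.2).
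- For every oblivious perturbation and every $\varepsilon>0$, there is a smooth Morse function for which the probability of convergence to the global minimum is at most $\varepsilon$. For some function with Lipschitz gradient it is zero (Theorem 4.4).

For variable parameters $\mu_n\le1/L$, we also determine exactly when a successful oblivious perturbation exists (Theorem 5.1).

The mechanism is the following. The difference of level between two wells is an integral of $J'$, and about $1/\delta$ values of $J'$ are needed to know it within $\delta$. We show that, near a quartic double well, the outcome of a run of any length can be overturned by changing $J'$ by $O(\delta)$ at only $O(\delta^{-2/3})$ points. Such a change hardly affects the integral.

Two classical ideas are used. Hiding the relevant information between the sampled points is standard in complexity theory [11]; it is not enough here, since a run may sample arbitrarily many points. Maps with negative Schwarzian derivative expand cross-ratios [10], and this type of hypothesis is known to limit the number of invariant graphs of forced interval maps [4]. The new step is the bound $\delta^{-2/3}$, uniform over all forcing sequences.

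Section 2 sets up the problem and Section 3 establishes this bound. The counterexamples are built in Section 4, and the criterion for variable parameters is proved in Section 5.

## 2. Oblivious Perturbations of the Gradient Method

### 2.1. NOTATION AND ASSUMPTIONS

Let $N\ge1$ and $L>0$. We denote by $\mathcal J_L$ the set of functions $J\in C^1(E)$ such that
$$\nabla J\text{ is }L\text{-Lipschitz},\qquad \liminf_{|x|\to\infty}\frac{(\nabla J(x),x)}{|x|^2}>0 .$$
We set $m(J)=\min J$. A function $J\in\mathcal J_L$ is *regular* if it is $C^\infty$, its critical points are nondegenerate and its global minimizer is unique. In that case $m'(J)>m(J)$ denotes the lowest value of $J$ at a non-global local minimizer. The iterates (1) are written $x_n^J$, or $X_n^J$ when they are random.

The parameters are deterministic and bounded: $0<\mu_n\le\bar\mu$. The relevant condition on them is:

**(S)** *For all $A>0$ and $\nu>0$, there is a finite set $I$ of consecutive indices such that $\sum_{n\in I}\mu_n\ge A$ and $\max_{n\in I}\mu_n<\nu$.*

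It fails for a fixed parameter, and more generally when $\inf\mu_n>0$. **Until the end of Section 4 we assume that (S) fails.**

### 2.2. REDUCTION TO THE REAL LINE

Replacing $J$ by $\bar\mu J$ and $\mu_n$ by $\mu_n/\bar\mu$, we may suppose that $\mu_n\le1$. We set $h=\min\{\bar\mu L,1/2\}$. There are then $A\ge1$ and $\nu\in(0,1]$ such that
$$\text{consecutive parameters, all smaller than }\nu,\text{ have a sum smaller than }A. \tag{2}$$
For a fixed parameter we take $\bar\mu=\mu$ and $A=\nu=1$.

A *field* is an $h$-Lipschitz function $f:\mathbb R\to\mathbb R$. Its primitive vanishing at $0$ is denoted by the corresponding capital letter, and $\|\cdot\|$ is the supremum norm. In the original units, all our examples have the form
$$J(x)=\frac1{\bar\mu}F(x^{(1)})+\frac L2\sum_{i=2}^N (x^{(i)})^2. \tag{3}$$
The first coordinate then evolves by itself, so it suffices to study $x_{n+1}=x_n-\mu_nf(x_n)+p_n$ on $\mathbb R$.

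A *run* consists of an integer $n\ge0$ and real numbers $x_0,p_0,\dots,p_{n-1}$. We append one unperturbed step and set $\hat x(f)=x_n-f(x_n)$. Since $h\le1/2$,
$$F(\hat x(f))\le F(x_n). \tag{4}$$

### 2.3. BACKWARD ORBITS

Given a run, we reverse time by setting $T=n+1$ and
$$(\tau_0,\pi_0)=(1,0),\qquad(\tau_t,\pi_t)=(\mu_{n-t},p_{n-t})\quad(1\le t\le n).$$
The *duration* of an interval $[t',t'']\subset[0,T]$ is $\sum_{t'\le t<t''}\tau_t$. A *backward orbit* of a field $f$ is a sequence satisfying
$$y_t=y_{t+1}-\tau_tf(y_{t+1})+\pi_t. \tag{5}$$
The map $y\mapsto y-\tau f(y)$ is an increasing bijection, with difference quotients in $[1-\tau h,1+\tau h]$. Hence $y_t$ determines $y_{t+1}$, and the following comparison rule holds.

**(C)** *Let $y,\tilde y$ be backward orbits of $f,\tilde f$ with $y_t\le\tilde y_t$. If $f\le\tilde f$ at one of the two points $y_{t+1},\tilde y_{t+1}$, then $y_{t+1}\le\tilde y_{t+1}$.*

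Let $\theta_t(f)$ be the backward orbit with $\theta_0(f)=0$. Since $\hat x(f),x_n,\dots,x_0$ is also a backward orbit,
$$\hat x(f)\text{ has the sign of }x_0-\theta_T(f). \tag{6}$$

## 3. A Small Set of Points Decides the Outcome

We set
$$\rho=1000,\qquad k=\frac h{12\rho^2}.$$
A *reference field* is a field $f_0$ equal to $k(x^3-x)$ on $[-\rho,\rho]$; on this interval $|f_0'|<h/4$. We fix an even $C^\infty$ function $\psi$ such that
$$0\le\psi\le9h,\quad|\psi'|\le h/4,\quad\psi=0\ \text{ for }|x|\le\rho/2,\quad\psi=9h\ \text{ for }|x|\ge\rho-3 .$$
Its role is to make the shape of $f_0$ outside $[-\rho,\rho]$ irrelevant.

In this section a run, a reference field $f_0$ and a number $\delta\in(0,k]$ are given. We introduce two fields and a duration:
$$f_\flat=f_0-\psi-9\delta,\qquad f_\sharp=f_0+\psi+9\delta,\qquad D=5(k\delta^2)^{-1/3}.$$

### 3.1. CROSS-RATIOS

The *gaps* of $(y_1,\dots,y_4)$ are $d_i=y_{i+1}-y_i$. When they are positive, the cross-ratio is
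$$Z(d)=\frac{d_2(d_1+d_2+d_3)}{d_1d_3}=\frac{d_2}{d_1}+\frac{d_2}{d_3}+\frac{d_2^2}{d_1d_3}. \tag{7}$$

**PROPOSITION 3.1.** *Let $0<\tau\le1$, $q(y)=y-\tau f_0(y)$ and $y_1<y_2<y_3<y_4\le y_1+3$, with gaps $d$. Suppose that the points*
$$q(y_1)+\tau\psi(y_1),\quad q(y_2),\quad q(y_3),\quad q(y_4)-\tau\psi(y_4) \tag{8}$$
*have positive gaps $\tilde d$. Then*
$$Z(\tilde d)\ge\left(1+\tfrac12\tau k\,d_1d_3\right)Z(d).$$

*Proof.*

1. Suppose that all the $y_i$ lie in $[-\rho,\rho]$. The terms in $\psi$ can only increase $Z(\tilde d)$, so we drop them. Set $\kappa=\tau k$. The difference quotients of $q$ are
$$q_{ij}=1+\kappa-\kappa(y_i^2+y_iy_j+y_j^2)\in(0,1+\kappa],$$
and $Z(\tilde d)/Z(d)=q_{23}q_{14}/(q_{12}q_{34})$. We have the identity (see Appendix A1)
$$q_{23}q_{14}-q_{12}q_{34}=\kappa(y_3-y_1)(y_4-y_2)\Big(1+\kappa+\kappa\sum_{i<j}y_iy_j\Big). \tag{9}$$
The last factor is at least $3/4$, because $6\kappa\rho^2\le1/4$. Moreover $(y_3-y_1)(y_4-y_2)\ge d_1d_3$ and $(1+\kappa)^2\le3/2$. The inequality follows.

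2. Otherwise $\psi(y_1)=\psi(y_4)=9h$. For $i=1,3$, since $d_i\le3$,
$$\tilde d_i\le(1+\tau h)d_i-9\tau h\le(1-\tau h)^2d_i,$$
while $\tilde d_2\ge(1-\tau h)d_2$. Both ratios $d_2/d_1$ and $d_2/d_3$ are therefore multiplied by at least $1+\tau h$, and by (7) so is $Z$. Finally $h\ge kd_1d_3/2$. ∎

**PROPOSITION 3.2.** *Let $y^1,\dots,y^4$ be backward orbits on $[t',t'']$, $t'<t''$, of the fields*
$$f_\flat,\quad f_0+s_2\delta,\quad f_0+s_3\delta,\quad f_\sharp .$$
*Let $d(t)$ be their gaps, and suppose that $y^4_t-y^1_t\le3$ throughout.*

(i) *If $(s_2,s_3)$ is $(-2,1)$ or $(-1,2)$ and the four orbits start from the same point, then $d_2\le\min\{d_1,d_3\}$ at time $t''$.*

(ii) *If $(s_2,s_3)$ is $(-1,-2)$ or $(2,1)$, if $0\le d_2\le\min\{d_1,d_3\}$ at time $t'$, and if the duration is at least $D$, then $d_2\le0$ at time $t''$.*

*Proof.*

1. By (5), the points (8) formed from the $y^i_{t+1}$, with $\tau=\tau_t$, have the gaps
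$$\tilde d=d(t)+\tau_t\delta\,(9+s_2,\ s_3-s_2,\ 9-s_3). \tag{10}$$
If $\tilde d$ is positive, so is $d(t+1)$, because $q$ is increasing and $\psi\ge0$. Proposition 3.1 then applies to the points $y^i_{t+1}$.

2. For (i), consider
$$\mathcal C=\Big\{d:\ 0\le d_2\le\min\{d_1,d_3\},\ \ \sqrt{(d_1-d_2)(d_3-d_2)}\ge\sqrt2\,d_2\Big\}.$$
This is a convex cone, since the geometric mean is concave. A positive vector $d$ belongs to $\mathcal C$ if and only if $Z(d)\le1$. The vector added in (10) is a positive multiple of $(7,3,8)$ or $(8,3,7)$, and both lie in $\mathcal C$. So if $d(t)\in\mathcal C$, then $\tilde d$ is positive and $Z(d(t+1))\le Z(\tilde d)\le1$. As $d(t')=0\in\mathcal C$, assertion (i) follows by induction.

3. For (ii), suppose that $d_2(t'')>0$. Since $s_3<s_2$, rule (C) gives $d_2(t)>0$ for all $t$. In particular $d(t')$ is positive. At each step,
$$\tilde d_1>d_1(t),\qquad\tilde d_3>d_3(t),\qquad\tilde d_2=q(y^3_{t+1})-q(y^2_{t+1})>0 .$$
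Thus all gaps stay positive. We write $Z_t=Z(d(t))$; by hypothesis $Z_{t'}\le3$.

4. Set $\tau=\tau_t$ and $w=\sqrt{d_1(t+1)d_3(t+1)}$. We have $d_2(t)=\tilde d_2+\tau\delta$, and $\tilde d_i\le2d_i(t+1)$ for $i=1,3$. From (7) and Proposition 3.1,
$$Z_t\ge Z(\tilde d)+\tau\delta\Big(\frac1{\tilde d_1}+\frac1{\tilde d_3}\Big)\ge\left(1+\tfrac12\tau kw^2\right)Z_{t+1}+\frac{\tau\delta}w .$$
For $0\le s\le1$ one has $\frac12\le\frac1{1+s}\le1-\frac s2$. Using this and the inequality of arithmetic and geometric means, we obtain
$$Z_{t+1}\le Z_t-\frac\tau4\Big(kw^2Z_t+\frac\delta w+\frac\delta w\Big)\le Z_t-\frac{3\tau}4\,(k\delta^2Z_t)^{1/3}.$$
The width $w$, on which the perturbations act, has disappeared.

5. By concavity of $z\mapsto z^{2/3}$,
$$Z_{t+1}^{2/3}\le Z_t^{2/3}-\tfrac12\tau_t(k\delta^2)^{1/3}.$$
Summation gives $Z_{t''}^{2/3}\le3^{2/3}-5/2<0$, a contradiction. ∎

### 3.2. THE DECISIVE WINDOW

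We set $a_t=\theta_t(f_0-\delta)$ and $b_t=\theta_t(f_0+\delta)$, so that $a_t\le b_t$. The step from $t$ to $t+1$ is called *long* if $\tau_t\ge\nu$. The step from $0$ is long.

We cut $[0,T]$ into blocks. Let $t_0=0$. Let $t_{j+1}$ be the first time $t\in(t_j,T)$ from which a long step starts and for which $[t_j,t]$ has duration at least $D$. If there is none, set $t_{j+1}=T$. By (2), each block has duration at most $D+A+1$.

For $t_j<T$, the *bracket issued from $t_j$* is the pair $(u,v)$ of backward orbits of $f_\flat$ and $f_\sharp$ with
$$u_{t_j}=b_{t_j},\qquad v_{t_j}=a_{t_j}.$$
Note that it starts with $u\ge v$.

**PROPOSITION 3.3.** *There are $j$ with $t_j<T$ and $t''\in[t_j,t_{j+2}]$ such that the bracket issued from $t_j$ satisfies*
$$v_{t''}-u_{t''}>3,\qquad\text{or}\qquad t''=T\ \text{ and }\ u_T\le v_T. \tag{11}$$

*Proof.* Suppose not. We show by induction that, for every $j$, we have $t_j<T$ and the bracket $(u,v)$ issued from $t_{\max\{j-1,0\}}$ satisfies
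$$b-a\le\min\{a-u,\ v-b\}\quad\text{at time }t_j. \tag{12}$$
This is absurd, since $t_j=T$ for large $j$.

1. For $j=0$, all four points in (12) are zero.

2. Assume the assertion for $j$. By (C), $u\le a\le b\le v$ on $[t_j,t_{j+1}]$. Since (11) never holds, $t_{j+1}<T$ and $v-u\le3$ on this block. In particular its duration is at least $D$. Any backward orbit which starts in $[a_{t_j},b_{t_j}]$, with a field between $f_\flat$ and $f_\sharp$, remains between $u$ and $v$. So the diameter hypothesis of Proposition 3.2 holds in each application below. Let $(u',v')$ be the bracket issued from $t_j$.

3. Let $\xi$ be the orbit of $f_0-2\delta$ starting from $b_{t_j}$. Proposition 3.2(ii), applied to $(u,a,\xi,v)$, gives $\xi\le a$ at time $t_{j+1}$. Now apply (i) with the starting point $b_{t_j}$ and $(s_2,s_3)=(-2,1)$. The first three orbits are $u',\xi,b$, so at time $t_{j+1}$
$$b-a\le b-\xi\le\xi-u'\le a-u' .$$

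4. Let $\zeta$ be the orbit of $f_0+2\delta$ starting from $a_{t_j}$. Assertion (ii), applied to $(u,\zeta,b,v)$, gives $b\le\zeta$ at time $t_{j+1}$. Assertion (i), with the starting point $a_{t_j}$ and $(s_2,s_3)=(-1,2)$, then gives
$$b-a\le\zeta-a\le v'-\zeta\le v'-b .$$
Thus (12) holds for $j+1$. ∎

### 3.3. OVERTURNING THE OUTCOME

We set
$$R=9+\frac{10Ae^{A+1}}\nu,\qquad K=\frac{4(D+A+1)}\nu .$$

**PROPOSITION 3.4.** *There is a set $\Gamma\subset\mathbb R$ of at most $K$ points with the following property. If two fields $f^-,f^+$ satisfy*
$$f^-\le f_0-\psi+\delta,\qquad f^+\ge f_0+\psi-\delta\qquad\text{on }\mathbb R, \tag{13}$$
$$f^-\le f_0-\psi-R\delta,\qquad f^+\ge f_0+\psi+R\delta\qquad\text{on }\Gamma, \tag{14}$$
*then $\hat x(f^-)\ge0$ or $\hat x(f^+)\le0$.*

*Proof.* Write $\alpha_t=\theta_t(f^-)$ and $\beta_t=\theta_t(f^+)$. By (6), it suffices to obtain $\alpha_T\le\beta_T$.

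1. Take $t_j$, $t''$ and $(u,v)$ from Proposition 3.3. Cut $[t_j,t'']$ before each long step. There are at most $K/2$ pieces. Each consists of one long step, followed by steps of total duration less than $A$.

   On a piece $[t,t']$, let $\tilde u$ start from $u_t$ and follow (5), with the field $f_0-\psi-R\delta$ for the first step and $f_0-\psi+\delta$ afterwards. Let $\tilde v$ start from $v_t$ and use $f_0+\psi+R\delta$, then $f_0+\psi-\delta$. The set $\Gamma$ consists of the points $\tilde u_{t+1},\tilde v_{t+1}$ of all the pieces. It does not depend on $f^\pm$.

2. We check that $\gamma=u-\tilde u$ is nonnegative on the piece. The difference quotients of $y\mapsto y-\tau(f_0-\psi)(y)$ are positive and at most $e^\tau$. Hence
$$\gamma_{t+1}\ge(R-9)\nu\delta/e=10\delta Ae^A .$$
For the later steps, $\gamma_{s+1}\ge e^{-\tau_s}(\gamma_s-10\tau_s\delta)$ whenever the right-hand side is nonnegative. If $\Delta<A$ is the duration of $[t+1,s]$, induction gives
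$$\gamma_s\ge10\delta\,(Ae^{A-\Delta}-\Delta)>0 .$$
In the same way, $\tilde v\ge v$ on the piece.

3. By (13) and (C), $\alpha\le b$ and $\beta\ge a$. Thus $\alpha\le u$ and $\beta\ge v$ at time $t_j$. If these two inequalities hold at the beginning of a piece, then (13), (14), (C) and step 2 give $\alpha\le\tilde u\le u$ and $\beta\ge\tilde v\ge v$ at its end. So they hold at time $t''$. This settles the second case of (11). In the first case, $\beta_{t''}-\alpha_{t''}>3$.

4. We claim that $f^+(x+3)\ge f^-(x)$ for every $x$. If $[x,x+3]\subset[-\rho,\rho]$, this follows from (13) and
$$f_0(x+3)-f_0(x)=k\left(9(x+\tfrac32)^2+\tfrac{15}4\right)\ge2\delta .$$
Otherwise $\psi(x)=\psi(x+3)=9h$, and the difference is at least $18h-3h-2\delta>0$.

   By this claim and (5), $\beta_{t+1}\le\alpha_{t+1}+3$ implies $\beta_t\le\alpha_t+3$. Therefore the inequality $\beta-\alpha>3$ persists from $t''$ to $T$. ∎

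## 4. Failure of Convergence to a Global Minimum

### 4.1. A FINITE FAMILY OF DOUBLE WELLS

We take
$$\delta=c\,h^3k,\qquad r=\frac1{32(R+1)},\qquad\ell=\frac{8(R+1)\delta}h .$$
Then $\delta/h\le c$ and $D\delta/h=5c^{1/3}$. So we can fix $c\in(0,1)$, depending only on $A$ and $\nu$, such that
$$(R+1)(8+2K)\ell\le\frac18,\qquad(R+1)c<\frac r2 . \tag{15}$$
The first inequality is where the exponent $2/3<1$ is used.

Let $\chi\ge0$ be a $C^\infty$ function supported in $[-1,1]$, with $|\chi'|\le2$ and $\sum_{i\in\mathbb Z}\chi(x-i)=1$. For $I\subset\mathbb Z$ we set $\chi_I(x)=\sum_{i\in I}\chi(x/\ell-i)$. Then $0\le\chi_I\le1$ and $|\chi_I'|\le2/\ell$.

Let $I_0$ be the set of indices $i$ such that $((i-1)\ell,(i+1)\ell)$ meets $\{|x|\le r\}\cup\{|x|\ge1-r\}$. Its complement is finite. Hence
$$\Phi=\Big\{\varphi=\psi+\delta\big((R+1)\chi_I-\tfrac12\big):\ I\supset I_0,\ \#(I\setminus I_0)\le2K\Big\}$$
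is a finite set. Each $\varphi\in\Phi$ satisfies $|\varphi|<10h$ and $|\varphi'|\le h/4$, and is constant for $|x|\ge\rho-3$. Thus $f_0\pm\varphi$ is a field for every reference field $f_0$. By (15),
$$\int_{-1}^1\varphi\le\delta\big((R+1)(4r+8\ell+2K\ell)-1\big)\le-\tfrac34\delta. \tag{16}$$

We also fix an odd $C^\infty$ reference field $g_0$ such that $0<g_0'\le h/4$ for $|x|\ge1$ and $g_0'$ is constant near infinity. For $|x|\ge\rho/2$,
$$|g_0(x)|\ge k(\rho^3/8-\rho/2)>10h .$$

**PROPOSITION 4.1.**

(i) *For $\varphi\in\Phi$, the field $f=g_0\pm\varphi$ has exactly three zeros. They are simple and lie within $r$ of $-1,0,1$ respectively. The global minimizer of $F$ is the zero near $\pm1$, and the other local minimum is higher by at least $\delta/2$. Moreover $\pm f(0)>\delta$.*

(ii) *For every reference field $f_0$ and every run, there are $\varphi\in\Phi$ and a sign $\pm$ such that every field $g$ with $\|g-(f_0\pm\varphi)\|\le\delta/2$ satisfies $\pm\hat x(g)\le0$.*

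*Proof.*

1. For (i) we treat the sign $+$; the other follows by reflection. There is no zero with $|x|\ge\rho/2$, since $|g_0|>|\varphi|$ there. For $|x|\le\rho/2$ we have $|\varphi|\le(R+1)\delta<kr/2$, whereas $|g_0|\ge kr/2$ at distance at least $r$ from $\{-1,0,1\}$. Within $r$ of these three points, $\varphi$ equals $(R+\frac12)\delta$ and $g_0'\ne0$. This gives the assertions on the zeros and on $f(0)$.

2. Let $x_-<x_+$ be the two local minimizers. Since $f'\ge k$ within $r$ of $-1$, (15) yields
$$F(x_-)\ge F(-1)-\frac{(R+1)^2\delta^2}{2k}\ge F(-1)-\frac\delta4 .$$
By (16), $F(x_+)\le F(1)\le F(-1)-3\delta/4$. This proves (i).

3. For (ii), take $\Gamma$ from Proposition 3.4. Two indices per point suffice to obtain $\chi_I=1$ on $\Gamma$; let $\varphi\in\Phi$ be the corresponding function. Any fields $f^\pm$ within $\delta/2$ of $f_0\pm\varphi$ satisfy (13) and (14). If (ii) failed for both signs, there would be such a pair with $\hat x(f^-)<0<\hat x(f^+)$, contrary to Proposition 3.4. ∎

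**THEOREM 4.2.** *Let $N\ge1$, $L>0$, and let $(\mu_n)$ be a bounded sequence of positive parameters for which* (S) *fails. There is a finite family $\mathcal F\subset\mathcal J_L$ of regular functions, each with exactly two local minimizers, both in the ball $|x|\le2$, such that for all $x_0$, $(p_i)$ and $n$,*
$$J(x_n^J)\ge m'(J)\quad\text{for at least one }J\in\mathcal F .$$
*For a fixed parameter $\mu\le1/(2L)$, the family can be chosen so that $m'(J)-m(J)\ge c_0\mu^3L^4$ for all $J\in\mathcal F$, where $c_0>0$ is an absolute constant.*

*Proof.* Let $\mathcal F$ consist of the functions (3) associated with the fields $g_0\pm\varphi$, $\varphi\in\Phi$. By Proposition 4.1(ii), one of these fields satisfies $\pm\hat x\le0$. By (i), the minimum of its primitive on that half-line is the non-global local minimum. We conclude by (4).

For a fixed $\mu\le1/(2L)$ we have $A=\nu=1$ and $h=\mu L$. In the original units the gap is at least $\delta/(2\mu)=c\mu^3L^4/(24\rho^2)$. ∎

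**REMARK.** The family is chosen before the perturbation. The perturbation may therefore depend on $N$, $L$, the parameters and the whole family. In particular it may use any bounds common to the members, such as the bounds on barrier heights required by cooling schedules.

### 4.2. FAILURE WITH HIGH PROBABILITY

Theorem 4.2 only gives a probability of failure of at least $1/\#\mathcal F$. To increase it, we insert a small copy of the construction at the global minimizer, and repeat.

A field $f$ is called *good* if it is $C^\infty$, its zeros are simple, $\liminf_{|x|\to\infty}f(x)/x>0$, and $F$ has a unique global minimizer $x^*$, at which $f'(x^*)<h/4$. For a good field and any neighbourhood $U$ of $x^*$,
$$\|g-f\|\text{ small enough}\ \Longrightarrow\ \text{all global minimizers of }G\text{ lie in }U. \tag{17}$$
Indeed, $(F(x)-F(x^*))/|x-x^*|$ has a positive lower bound outside $U$, and this quotient changes by at most $\|g-f\|$ when $F$ is replaced by $G$. We set $M=2\,\#\Phi$.

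**PROPOSITION 4.3.** *Let $f$ be good and $\eta>0$. There are good fields $f_1,\dots,f_M$ with $\|f_i-f\|\le\eta/2$, closed half-lines $H_1,\dots,H_M$ and a number $\eta'\in(0,\eta/2]$ such that:*

(i) *if a field $g$ satisfies $\|g-f_i\|\le\eta'$, then $\min_{H_i}G$ is attained at a non-global local minimizer of $G$;*

(ii) *for every run there is an index $i$ such that $\hat x(g)\in H_i$ for all fields $g$ with $\|g-f_i\|\le\eta'$.*

*Proof.*

1. Let $\lambda=f'(x^*)$, and let $U$ be a closed interval centred at $x^*$ on which $\lambda/2\le f'\le h/4$. We use the variable $y=(x-x^*)/\sigma$, with $\sigma>0$ small, and replace a field $g$ by $y\mapsto g(x^*+\sigma y)/\sigma$. This preserves Lipschitz constants and transforms runs into runs with the same parameters. Let $\bar f$ and $\bar U$ be the transforms of $f$ and $U$.

2. Set $\rho'=\rho+20h/\lambda$. Choose a $C^\infty$ function $\omega$ with values in $[0,1]$, equal to $1$ for $|y|\le\rho'$ and to $0$ for $|y|\ge10\rho'$, with $|y\,\omega'(y)|\le1/2$. This is possible because $\log10>2$. For small $\sigma$, the interval $\bar U$ contains $[-10\rho',10\rho']$. Define
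$$f_0=\omega g_0+(1-\omega)\bar f .$$
For $y\in\bar U$ with $|y|\ge\rho'$, both $g_0(y)$ and $\bar f(y)$ have the sign of $y$ and modulus in $(10h,\,h|y|/4]$. It follows that $|f_0'|\le h/4+h/8$ on $\bar U$, so $f_0$ is a reference field. It also follows that $f_0\pm\varphi$ has in $\bar U$ only the three zeros of $g_0\pm\varphi$, with which it coincides on $[-\rho,\rho]$.

3. Let $f_1,\dots,f_M$ be the fields $f_0\pm\varphi$, written in the variable $x$. Then $\|f_i-f\|=O(\sigma)$, and $f_i'=f'$ outside $U$. Since $|f|+|f'|$ has a positive lower bound, all zeros of $f_i$ are simple for small $\sigma$. By (17) and Proposition 4.1(i), $F_i$ then has a unique global minimizer. It lies within $r\sigma$ of $x^*\pm\sigma$, and $f_i'\le3k<h/4$ there. We fix $\sigma$ so that all the $f_i$ are good and $\|f_i-f\|\le\eta/2$.

4. Let $H_i=\{x:\pm(x-x^*)\le0\}$, with the sign used in $f_i$. For $\eta'\le\sigma\delta/2$, assertion (ii) is Proposition 4.1(ii). For such $\eta'$ we also have $\pm g(x^*)>0$, so the minimum of $G$ on $H_i$ is attained at an interior point. By (17) applied to $f_i$, this point is not a global minimizer if $\eta'$ is small enough. ∎

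**THEOREM 4.4.** *Let $N\ge1$, $L>0$, $\varepsilon>0$, and let $(\mu_n)$ be a bounded sequence of positive parameters for which* (S) *fails.*

(i) *There is a finite family of regular functions in $\mathcal J_L$ such that, for all $x_0$, $(p_i)$ and $n$, the proportion of members with $J(x_n^J)<m'(J)$ is at most $\varepsilon$.*

(ii) *For every oblivious perturbation, some member $J$ of this family satisfies*
$$P\big(J(X_n^J)\to m(J)\big)\le\liminf_{n\to\infty}P\big(J(X_n^J)<m'(J)\big)\le\varepsilon .$$

(iii) *For every oblivious perturbation, there is $J\in\mathcal J_L$, not necessarily regular, such that $P\big(J(X_n^J)\to m(J)\big)=0$.*

*Proof.*

1. Start from the good field $f_\emptyset(x)=hx/8$ and $\eta_\emptyset=1$, and apply Proposition 4.3 repeatedly. For each nonempty word $w$ on $\{1,\dots,M\}$ we obtain a good field $f_w$, a radius $\eta_w$ and a half-line $H_w$. The closed balls with centre $f_w$ and radius $\eta_w$ are nested along each branch of this tree.

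2. Given a run, Proposition 4.3(ii) marks one child of every node. Suppose that $w$ has a marked prefix $w'$, possibly $w$ itself. Then $\hat x(f_w)\in H_{w'}$. By (4) and Proposition 4.3(i), $F_w(x_n)\ge m'(F_w)$. Among the words of length $j$, the proportion without a marked prefix is $(1-1/M)^j$. Assertion (i) follows from (3) on taking $j$ large.

3. By (i), for each $n$ the average over the family of $P(J(X_n^J)<m'(J))$ is at most $\varepsilon$. Some member therefore has this probability at most $\varepsilon$ for infinitely many $n$. The first inequality in (ii) is Fatou's lemma.

4. For (iii), let $w$ be an infinite word with independent uniform letters, independent of the perturbation. The fields of its prefixes converge uniformly to a field $f_w$. This field depends continuously on $w$ and belongs to all the corresponding balls. In particular $\|f_w-f_\emptyset\|\le1$, so (3) defines a function $J_w\in\mathcal J_L$.

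   Fix $j$. If $J_w(X_n)\to m(J_w)$, then by (4) and Proposition 4.3(i) the point $\hat x(f_w)$ avoids the half-lines of the first $j$ prefixes for all large $n$. For each $n$, this avoidance has probability at most $(1-1/M)^j$, as in step 2. By Fatou's lemma, the probability of convergence is at most $(1-1/M)^j$ for every $j$, hence zero. Fubini's theorem gives (iii) for almost every $w$. ∎

## 5. The Gradient Method with a Variable Parameter

We return to the original units and no longer assume that (S) fails. The sufficiency part of the next theorem is an adaptation of classical annealing arguments (compare [2], [15]).

**THEOREM 5.1.** *Let $N\ge1$, $L>0$, $x_0\in E$, and let $(\mu_n)$ be deterministic with $0<\mu_n\le1/L$. There is an oblivious perturbation such that*
$$\forall J\in\mathcal J_L:\quad J(X_n^J)\to m(J)\ \text{ in probability}$$
*if and only if* (S) *holds.*

*Proof* (details for step 1 are in Appendix A2). Necessity follows from Theorem 4.4(ii). Assume (S).

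1. Let $\mathcal K_j$ be the set of $J\in\mathcal J_L$ such that $(\nabla J(x),x)\ge|x|^2/j-j$ for all $x$. Each $J\in\mathcal J_L$ belongs to $\mathcal K_j$ for all large $j$. Let $W_n$ be independent standard Gaussian vectors.

   There are $\lambda_j,\nu_j\in(0,1]$ and $A_j>0$ with the following property. Let $J\in\mathcal K_j$. Start (1) in the ball $|x|\le j$, and run it with $p_n=\lambda_j\sqrt{\mu_n}\,W_n$ over a stretch of parameters smaller than $\nu_j$ whose sum lies in $[A_j,A_j+1]$. Then the final point $X$ satisfies
$$P\big(J(X)>m(J)+2/j\big)\le3/j. \tag{18}$$

2. By (S), used with large $A$, such stretches occur arbitrarily late. Let stage $j$ consist of $j$ disjoint stretches of this kind, all later than those of stage $j-1$. In each stage, select one stretch uniformly at random, independently of the $W_n$. Use the perturbation of step 1 on the selected stretches, and $p_n=0$ elsewhere. This perturbation is oblivious.

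3. Fix $J\in\mathcal J_L$. Conditionally on the selections, since $\mu_n\le1/L$,
$$\mathbb E[J(X_{n+1})\mid X_n]\le J(X_n)-\frac{\mu_n}2|\nabla J(X_n)|^2+\frac{LN\mu_n}2 .$$
There are $a\in(0,L]$ and $C$ such that $|\nabla J|^2\ge a(J-m(J))-C$. So $\mathbb EJ(X_n)$ is bounded, uniformly in $n$ and in the selections. As $J$ is coercive, the probability that the selected stretch of stage $j$ starts outside the ball $|x|\le j$ tends to zero. By (18), the value of $J$ at the end of that stretch tends to $m(J)$ in probability.

4. Let $n$ lie between the beginnings of stages $j$ and $j+1$. With probability at least $1-1/j$, it is not inside the selected stretch of stage $j$. Unperturbed steps do not increase $J$. So in that case $J(X_n)$ is at most the value at the end of the selected stretch of stage $j-1$ or $j$. The result follows from step 3. ∎

## 6. Concluding Remarks

With a fixed parameter, no choice of law, amplitude, schedule or correlation of an oblivious additive perturbation guarantees that the iterates approach the global minimum. The obstruction is already present on the line, with two wells. For deterministic parameters bounded by $1/L$, it disappears exactly under condition (S).

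The theorems do not concern procedures which compare values of $J$, such as the record and the selection among trial points in [14], or the best-state method of [7]. They show that some ingredient beyond the oblivious perturbation is necessary. State-dependent perturbations and methods with momentum are also outside their scope.

The constant $c_0$ in Theorem 4.2 is very small and the families are very large. The gap $m'-m$ in Theorem 4.4 decreases with $\varepsilon$. We do not know whether the order $\mu^3$ of the unavoidable error is the best possible.

## Appendix

### A1. VERIFICATION OF THE IDENTITY (9)

Set $s_{ij}=y_i^2+y_iy_j+y_j^2$ and $\Pi=(y_3-y_1)(y_4-y_2)$. Direct expansion gives $s_{12}+s_{34}-s_{23}-s_{14}=\Pi$. So the left-hand side of (9) equals
$$\kappa(1+\kappa)\Pi+\kappa^2B,\qquad B=s_{23}s_{14}-s_{12}s_{34}.$$
The polynomial $B$ changes sign under $y_1\leftrightarrow y_3$ and under $y_2\leftrightarrow y_4$. It is invariant under $(y_1,y_3)\leftrightarrow(y_2,y_4)$, homogeneous of degree four, and of degree at most two in each variable. Hence
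$$B=\Pi\,\big(c_1(y_1y_3+y_2y_4)+c_2(y_1+y_3)(y_2+y_4)\big).$$
The values $B(0,0,1,2)=4$ and $B(0,1,2,3)=44$ give $c_1=c_2=1$.

### A2. DETAILS FOR THE PROOF OF THEOREM 5.1

All constants below are uniform over $J\in\mathcal K_j$. Consider the diffusion $dY=-\nabla J(Y)\,dt+\lambda\,dB_t$, where $B_t$ is a Brownian motion and $\lambda\le1$. Its invariant density is proportional to $\exp(-2J/\lambda^2)$.

1. A global minimizer satisfies $|x^*|\le j$, so $|\nabla J(x)|\le L(|x|+j)$. Integration along rays and the Lipschitz condition give
$$\frac{|x|^2-2j^2}{4j}\le J(x)-m(J)\le\frac L2|x-x^*|^2 .$$
The invariant probability of $\{J>m(J)+1/j\}$ is therefore at most $C_j\lambda^{-N}e^{-1/(j\lambda^2)}$. We choose $\lambda_j$ so that this is at most $1/j$.

2. We use Harris' theorem in the form of [3]. Suppose that a Markov kernel satisfies $\mathcal PV\le\gamma V+C$, with $V\ge0$ and $\gamma<1$. Suppose also that, for some $R'>2C/(1-\gamma)$, the measures $\mathcal P(x,\cdot)$ with $V(x)\le R'$ dominate a common measure of mass $\alpha>0$. Then $\mathcal P^n(x,\cdot)$ converges geometrically in total variation to the invariant law, with constants depending only on $\gamma,C,R',\alpha$ and $V(x)$.

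   For the time-one kernel of $Y$ and $V=|x|^2$, the first hypothesis follows from the definition of $\mathcal K_j$. The second follows from Girsanov's formula and the uniform bounds on $\nabla J$ and its Lipschitz constant. So there is $A_j$ such that
$$P\big(J(Y_t)>m(J)+1/j\big)\le2/j\qquad\text{for }|Y_0|\le j,\ t\ge A_j .$$

3. The iteration in (18) is the Euler scheme for $Y$. On $[0,A_j+1]$, its mean square error tends to zero with the largest step, at a rate depending only on the Lipschitz and growth constants and on the bound for the initial point [6]. The second moments of $Y$ are uniformly bounded, and the functions of $\mathcal K_j$ are uniformly Lipschitz on balls. Thus (18) holds for $\nu_j$ small enough.
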